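# Sharp Complexity Threshold for Sequential Covariate Adjustment with Bounded Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential covariate adjustment, or the g-formula, is ordinarily written with each covariate placed at the visit where it was recorded. The complete constructions of adjustment sets (Pearl and Robins, 1995; Jung et al., 2024) do not keep this timing: they may hold a baseline covariate back until the last treatment. We determine how far this can be repaired. Given a causal graph with latent confounders and $m$ treatments in a fixed order, we ask whether some valid sequential adjustment set introduces each of its covariates between $0$ and $d$ stages after it is recorded. For $d\ge m-2$, at most two explicit candidates decide the question, in linear time. For every $0\le d\le m-3$, the question is NP-complete. In particular, selecting covariates without delay takes linear time for two treatments and is NP-complete for three. The lower bound concerns the validity of the formula itself, so no choice of graphical criterion avoids it. Finally, for $m\ge3$, the smallest valid set without delay is NP-hard to approximate within $|\mathbf V|^{1-\epsilon}$, even when the full recorded history is valid.

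## 1 Introduction

For two treatments and an outcome $Y$, sequential covariate adjustment (Robins, 1986) is the expression
$$\sum_{\mathbf z_1,\mathbf z_2}P(y\mid \mathbf z_1,x_1,\mathbf z_2,x_2)\,P(\mathbf z_2\mid \mathbf z_1,x_1)\,P(\mathbf z_1).$$
In its usual reading, $\mathbf Z_i$ consists of covariates recorded at the visit preceding $X_i$. Covariate selection then means choosing which columns of a longitudinal data table to keep, while leaving them in their recorded order.

For one treatment, selection is well understood. Shpitser et al. (2010) characterized the valid sets, and van der Zander et al. (2019) find one inside any prescribed pool in linear time. They also prove an NP-hardness result, but for a strong form of minimality and not for existence. Moreover, if any set of pretreatment covariates is valid in the graph, then so is the set of those that cause the treatment or the outcome. This is the *disjunctive cause criterion* (VanderWeele and Shpitser, 2011; see also Guo et al., 2022).

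For several treatments, Pearl and Robins (1995) introduced the sequential back-door criterion. They observed that an admissible $\mathbf Z_1$ can exclude every choice of $\mathbf Z_2$, and gave an ancestral construction that is admissible whenever any sequence is. Dawid and Didelez (2010, Sec. 9) gave a decision-theoretic counterpart. Jung et al. (2024) introduced the *sequential adjustment criterion* (SAC) for multiple outcomes, with a construction running in $O(m(|\mathbf V|+|\mathbf E|))$ time.

These constructions are free to introduce a covariate long after it was recorded. They therefore do not answer the column-selection question. We show that this freedom is what makes efficient construction possible, and that exactly one stage of it can be given up.

**Table 1: Finding a valid set when each covariate may be delayed by at most $d$ stages**

| Result | Treatments | Delay bound | Complexity |
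|---|---|---|---|
| van der Zander et al. (2019) | static | N/A | linear |
| Pearl and Robins (1995) | $m$ | none | $m$ separation tests |
| Jung et al. (2024) | $m$ | none | $m\times$ linear |
| This paper | $m$ | none | linear, one candidate |
| This paper | $m\ge2$ | $d=m-2$ | linear, two candidates |
| This paper | $m\ge3$ | $d\le m-3$ | NP-complete |

Our contributions are the following.

1. We show that the ancestral construction can require the largest possible delay, and that the disjunctive cause criterion has no delay-free analogue for two treatments.
2. We give a complete two-candidate construction for delay $m-2$. It runs in $O(|\mathbf V|+|\mathbf E|)$ time, as does our implementation of the unrestricted construction.
3. We prove NP-completeness for every smaller delay bound. The hardness persists if a constant fraction of the covariates may exceed the bound.
4. We prove a nearly tight inapproximability bound for the smallest valid set without delay.

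All proofs are in Appendix A.

## 2 Preliminaries

**Models and graphs.** Let $\mathcal G=(\mathbf V,\mathbf E)$ be an acyclic causal graph with directed and bidirected edges, the latter standing for latent common causes (Pearl, 2000). The vertices are partitioned into topologically ordered treatments $\mathbf X=(X_1,\dots,X_m)$, outcomes $\mathbf Y$, and covariates $\mathbf C$. A *model* is a structural causal model compatible with $\mathcal G$, with finite state spaces and a strictly positive observed distribution $P$. Its mechanisms may ignore some of their arguments.

In a subscript of $\mathcal G$, an overline deletes incoming edges and an underline deletes outgoing edges. We write $\mathcal G':=\mathcal G_{\underline{\mathbf X}}$. **Throughout, $\mathrm{An}(\cdot)$ denotes ancestors in $\mathcal G'$**, and each vertex is its own ancestor. For an ordered family, the superscripts $(i)$ and $\ge i$ denote the union of the members with index at most $i$ and at least $i$, respectively.

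**Timing.** Visit $i$ ends with treatment $X_i$, and visit $m+1$ follows the last treatment.

**Definition 1 (Calendar).** *A calendar is a map $t:\mathbf V\to\{1,\dots,m+1\}$ such that $t(X_i)=i$ and $t(U)\le t(V)$ for every edge $U\to V$, with strict inequality when $U$ is a treatment. It partitions the outcomes into $\mathbf Y_j:=\{Y\in\mathbf Y:t(Y)=j+1\}$ for $j=0,\dots,m$.*

Covariates with $t=1$ are *baseline* covariates. The *earliest calendar* assigns to each non-treatment $V$ the visit $1+\max\{i:V\text{ descends from }X_i\text{ in }\mathcal G\}$, where $\max\emptyset=0$. It gives the outcome partition of Jung et al. (2024, Def. 4), and the covariate partition in Robins's formula as presented by Pearl and Robins (1995, Sec. 4). Our algorithms allow any calendar. All examples and lower bounds use the earliest one.

**Definition 2 (Schedule and Delay).** *A schedule is a tuple $\mathbf Z=(\mathbf Z_1,\dots,\mathbf Z_m)$ of disjoint subsets of $\mathbf C$ with $t(V)\le i$ for all $V\in\mathbf Z_i$. The delay of $V\in\mathbf Z_i$ is $i-t(V)$. The schedule has delay at most $d$ if all its covariates do, and it is on time if this holds with $d=0$.*

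A schedule may omit any covariate. Every schedule has delay at most $m-1$.

**Sequential adjustment.** The history available for $X_i$ is $\mathbf W_i:=\mathbf X^{(i-1)}\cup\mathbf Y^{(i-1)}\cup\mathbf Z^{(i)}$. Terms with indices out of range are empty.

**Definition 3 (Validity; Jung et al., 2024, Def. 3).** *A schedule $\mathbf Z$ is valid if, in every model,*
$$P(\mathbf y\mid \mathrm{do}(\mathbf x))=\sum_{\mathbf z}\prod_{j=0}^{m}P(\mathbf z_{j+1},\mathbf y_j\mid \mathbf w_j,x_j).\tag{1}$$

## 3 Limitations of Existing Constructions

We first express validity as undirected connectivity. Define
$$\mathbf A_i(\mathbf Z):=\mathrm{An}(\mathbf Y\cup\mathbf X^{(i)}\cup\mathbf Z^{(i)}),\qquad \mathbf F_i:=\{V\in\mathrm{An}(\mathbf Y):t(V)>i\}.$$
A covariate $V$ is *idle at stage $i$* if $t(V)\le i$ and $V\notin\mathbf Z^{(i)}$.

**Definition 4 (Stage Graph).** *The undirected graph $\Gamma_i(\mathbf Z)$ has vertex set $\mathbf A_i(\mathbf Z)$. It joins $U$ and $V$ if $U\leftrightarrow V$, or if $U\to V$ and $U$ is idle at stage $i$. The schedule passes stage $i$ if $\Gamma_i(\mathbf Z)$ has no path from $X_i$ to $\mathbf F_i$.*

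**Proposition 1 (Testing a Schedule).** *For a schedule $\mathbf Z$, the following are equivalent.*

1. *$\mathbf Z$ is valid.*
2. *For each $i$, $\mathbf W_i$ d-separates $X_i$ from $\mathbf Y^{\ge i}$ in $\mathcal G_i:=\mathcal G_{\underline{X_i}\,\overline{\mathbf X^{\ge i+1}}}$.*
3. *$\mathbf Z$ passes every stage.*

*If they fail, there are models in which the two sides of Eq. (1) are at total variation distance arbitrarily close to $1$ for some $\mathbf x$.*

Statement 2 is the multi-outcome sequential back-door criterion (Jung et al., 2020). SAC reduces to it on schedules, so for the earliest calendar the equivalence of 1 and 2 is a case of Jung et al. (2024, Thm. 1). We include a proof because we need arbitrary calendars and a counter-model on the given graph.

### 3.1 Limitation of the Ancestral Construction

Let $\mathbf A_i:=\mathrm{An}(\mathbf Y\cup\mathbf X^{(i)})$ for $i=1,\dots,m$. Let $a(V)$ be the least $i$ with $V\in\mathbf A_i$, or $\infty$ if there is none. Let $\Delta_i$ be the graph formed by the bidirected edges on $\mathbf A_i$.

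The *ancestral schedule* $\mathbf Z^{\mathrm{an}}$ introduces each covariate $V$ at stage $\max\{t(V),a(V)\}$, and omits it if this number exceeds $m$. This is the construction of Pearl and Robins (1995, Thm. 3) and Jung et al. (2024, Thm. 3), written for a general calendar. Its completeness is due to them. We add a running time without the factor $m$.

**Proposition 2 (Unrestricted Delay).** *A valid schedule exists if and only if $\mathbf Z^{\mathrm{an}}$ is valid. This holds if and only if, for each $i$, $\Delta_i$ has no path from $X_i$ to $\mathbf F_i$. The schedule $\mathbf Z^{\mathrm{an}}$ can be constructed and tested in $O(|\mathbf V|+|\mathbf E|)$ time on a word RAM.*

The delay used by $\mathbf Z^{\mathrm{an}}$ can be unavoidable. For $m\ge2$, consider
$$X_1\to\cdots\to X_m\to Y,\qquad X_{m-1}\leftrightarrow B\leftrightarrow Y,\qquad B\to X_m.$$
If the baseline covariate $B$ belongs to $\mathbf Z^{(m-1)}$, stage $m-1$ fails. If $B$ is omitted, stage $m$ fails. The only valid schedule puts $B$ in $\mathbf Z_m$, with delay $m-1$. Thus the success of the ancestral construction does not imply that a valid on-time schedule exists.

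### 3.2 Limitation of Cause-Based Selection

The disjunctive cause criterion and $\mathbf Z^{\mathrm{an}}$ are both computed from the directed edges alone. For on-time selection, these edges can be entirely uninformative.

**Proposition 3 (No On-Time Disjunctive Cause Criterion).** *Fix the directed edges*
$$X_1\to X_2\to Y,\qquad X_1\to M\to Y,\qquad B_j\to X_2\quad(j=1,\dots,k).$$
*For each $\mathbf S\subseteq\{B_1,\dots,B_k\}$, bidirected edges can be added so that $(\mathbf S,\{M\})$ is the unique valid on-time schedule.*

Hence a list of candidates computed from the directed edges needs $2^k$ members if it is to contain a valid on-time schedule whenever one exists.

## 4 Sequential Adjustment with Bounded Delay

Let $\mathrm{DELAY}(m,d)$ be the following problem: given $(\mathcal G,\mathbf X,\mathbf Y,t)$ with $m$ treatments, decide whether a valid schedule of delay at most $d$ exists.

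**Theorem 1 (Complexity Threshold).** *Let $m\ge1$ and $d\ge0$.*

1. *If $d\ge m-2$, then $\mathrm{DELAY}(m,d)$ can be decided, and a schedule found when one exists, in $O(|\mathbf V|+|\mathbf E|)$ time on a word RAM. The constant does not depend on $m$ or $d$.*
2. *If $d\le m-3$, then $\mathrm{DELAY}(m,d)$ is NP-complete, even with one outcome and the earliest calendar.*

### 4.1 Constructive Criterion for Delay $m-2$

Let $m\ge2$. The covariates that have delay $m-1$ in $\mathbf Z^{\mathrm{an}}$ form the set
$$\mathbf Q:=\{V\in\mathbf C:t(V)=1,\ a(V)=m\}.$$
Each must now be introduced earlier or omitted. For $\mathbf S\subseteq\mathbf Q$, let $\mathbf Z[\mathbf S]$ be obtained from $\mathbf Z^{\mathrm{an}}$ by moving $\mathbf S$ to stage $m-1$ and omitting $\mathbf Q\setminus\mathbf S$. This schedule has delay at most $m-2$.

**Definition 5 (Two Candidates).** *Let $\mathbf D_1$ be the component of $X_m$ in $\Delta_m$. Let $\mathbf D_2$ be the union of the components of $\Delta_m$ that meet $\mathbf F_m$. For $b=1,2$, let $\mathbf S_b$ consist of those $V\in\mathbf Q$ for which there is a directed path*
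$$V=V_0\to V_1\to\cdots\to V_\ell\in\mathbf D_b,\qquad \ell\ge0,\quad V_0,\dots,V_{\ell-1}\in\mathbf Q.\tag{2}$$

The first candidate keeps what is needed to isolate the confounded component of the last treatment. The second does the same on the side of the final outcomes.

**Theorem 2 (Completeness of Two Candidates).** *For $m\ge2$, a valid schedule of delay at most $m-2$ exists if and only if $\mathbf Z[\mathbf S_1]$ or $\mathbf Z[\mathbf S_2]$ is valid. If $\mathbf Z^{\mathrm{an}}$ is valid, both candidates pass every stage other than possibly $m-1$.*

**Algorithm 1: A valid schedule of delay at most $d$, for $d\ge m-2$**

1. Construct $\mathbf Z^{\mathrm{an}}$. If it is invalid, return "none".
2. If $d\ge m-1$, return $\mathbf Z^{\mathrm{an}}$.
3. For $b=1,2$: if $\mathbf Z[\mathbf S_b]$ passes stage $m-1$, return it.
4. Return "none".

Neither candidate can be discarded. Start from $X_1\to X_2\to Y$.

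- Add $X_1\leftrightarrow B\leftrightarrow Y$, $B\to K\to X_2$ and $X_1\to K$. Then $\mathbf S_1=\emptyset$ and $\mathbf S_2=\{B\}$. Only the first candidate, $(\emptyset,\{K\})$, is valid.
- Instead add $X_1\leftrightarrow B\leftrightarrow M$, $X_1\to M\to Y$ and $B\to X_2$. Then $\mathbf S_1=\{B\}$ and $\mathbf S_2=\emptyset$. Only the second candidate, $(\emptyset,\{M\})$, is valid.

### 4.2 Hardness for Smaller Delay

Theorem 2 holds because all the omissions needed to protect $X_{m-1}$ lie in one component of the last stage graph. That component can reach $X_m$ or the outcomes, but not both, which leaves two cases. When two earlier treatments need protection, their components can lie on opposite sides. Omissions made for one can then conflict, pair by pair, with omissions made for the other.

**Definition 6 (Formula Graph).** *Let $m\ge3$ and let $\varphi$ be a 3-CNF formula. The graph $\mathcal G_\varphi$ has treatments $X_1,\dots,X_m$ and one outcome $Y$. Its covariates are $M$, three vertices $O_{c,1},O_{c,2},O_{c,3}$ for each clause $c$, and two vertices $L_\lambda,K_\lambda$ for each literal $\lambda\in\{u,\neg u\}$ of each variable $u$. Its directed edges are*
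$$X_1\to\cdots\to X_m\to Y,\qquad X_{m-2}\to M\to Y,\qquad X_{m-1}\to K_\lambda\to X_m,\qquad L_\lambda\to K_\lambda,$$
*and $O_{c,j}\to K_\lambda$ whenever $\lambda$ is the $j$-th literal of $c$. Its bidirected edges are $M\leftrightarrow X_m$ and those on the paths*
$$X_{m-2}\leftrightarrow O_{c,1}\leftrightarrow O_{c,2}\leftrightarrow O_{c,3}\leftrightarrow M\quad\text{for each clause }c,\tag{3}$$
$$X_{m-1}\leftrightarrow L_u\leftrightarrow L_{\neg u}\leftrightarrow Y\quad\text{for each variable }u.\tag{4}$$

The baseline covariates are exactly the $O$- and $L$-vertices. To illustrate, take $m=3$ and an on-time schedule.

- Stage 1 forces an omission on each path (3), which selects a literal in each clause.
- Stage 2 forces an omission on each path (4), which declares a literal of each variable false.
- Stage 3 forbids omitting both ends of $O_{c,j}\to K_\lambda\leftarrow L_\lambda$, so no selected literal is declared false.

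**Theorem 3 (Gap Hardness).** *There is an absolute constant $\gamma>0$ such that, for each fixed $m\ge3$, it is NP-hard to distinguish the following cases on graphs with one outcome and the earliest calendar.*

1. *Some on-time schedule is valid.*
2. *Every valid schedule delays at least $\gamma|\mathbf C|$ baseline covariates by $m-2$ or more stages.*

Suppose, then, that a valid on-time schedule is promised to exist. Algorithm 1 finds a valid schedule of delay at most $m-2$ in linear time. Finding one of delay at most $m-3$ is NP-hard, even if any number of exceptions below $\gamma|\mathbf C|$ is allowed. By Proposition 1, tolerating a fixed worst-case total variation error below $1$ does not change the problem.

**Corollary 1.** *Fix $m$ and $d$ with $0\le d\le m-3$. Unless $\mathrm{NP}=\mathrm{coNP}$, the negative instances of $\mathrm{DELAY}(m,d)$ have no characterization by obstructions of polynomial size that can be checked in polynomial time. Under the exponential time hypothesis, the problem has no $2^{o(|\mathbf V|+|\mathbf E|)}$-time algorithm.*

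### 4.3 Smallest On-Time Adjustment Sets

Studies often assume that the *full history*, meaning the on-time schedule of all covariates recorded by visit $m$, is valid. Existence is then settled, and the aim is parsimony, as in Jung et al. (2024, Sec. 4.2). We measure a schedule by its number of covariates.

**Theorem 4 (Inapproximability).** *Fix $m\ge3$ and $0<\epsilon<1$. It is NP-hard to approximate the size of the smallest valid on-time schedule within a factor $|\mathbf V|^{1-\epsilon}$. This holds even with one outcome, the earliest calendar, and a valid full history.*

A factor $|\mathbf V|$ is trivial on these instances: return the empty schedule if it is valid, and the full history otherwise. For static adjustment, a smallest set can be found exactly in polynomial time (van der Zander et al., 2019).

## 5 Conclusion

The complete construction of sequential adjustment sets uses delays of up to $m-1$ stages. Its running time can be made linear (Prop. 2), and its delay bound can be lowered to $m-2$ whenever the graph permits (Thm. 2). Unless $\mathrm P=\mathrm{NP}$, no efficient complete construction exists for any smaller bound (Thms. 1 and 3), and a valid history cannot be efficiently reduced to an approximately smallest on-time set (Thm. 4).

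These lower bounds concern the timing of the formula and not identifiability. In every hard instance, the effect is identified by the ancestral schedule. The practical consequence is that a selection procedure should be allowed to leave a recorded covariate out of the early stages and introduce it later.

## A Proofs

### A.1 Proof of Proposition 1

By Definition 1, $\mathbf W_i$ contains no descendant of $\mathbf X^{\ge i}$ in $\mathcal G$, and $X_i$ does not descend from $\mathbf X^{\ge i+1}$.

**Step 1: the separation in statement 2 can be tested in $\mathcal G'$.** Consider a path from $X_i$ to $\mathbf Y^{\ge i}$ that is open given $\mathbf W_i$ in $\mathcal G_i$. If it contained $X_j$ with $j>i$, both incident edges would point away from $X_j$. Following the arrows towards the endpoint $X_i$, we would reach $X_i$ or an open collider. This would make $X_j$ an ancestor of $\mathbf W_i\cup\{X_i\}$ in $\mathcal G$, which is impossible.

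The path has no edge out of $X_i$, since these edges are deleted. It has no edge out of an earlier treatment, since these treatments are conditioned on. A shortest directed path from one of its colliders to $\mathbf W_i$ also uses no edge out of a treatment. Hence the path is open in $\mathcal G'$.

Conversely, each $X_j$ with $j>i$ is an unconditioned sink of $\mathcal G'$. It lies neither on an open path from $X_i$ to $\mathbf Y^{\ge i}$ nor on a directed path to $\mathbf W_i$. So an open path of $\mathcal G'$ is open in $\mathcal G_i$.

**Step 2: statements 2 and 3 are equivalent.** We use the following form of d-separation (Darwiche, 2009, Thm. 4.1). Restrict a DAG to the ancestors of three disjoint sets, and delete all edges leaving the third set. The first two sets are d-separated by the third if and only if they are disconnected in the resulting graph.

Apply this to $X_i$, $\mathbf Y^{\ge i}$ and $\mathbf W_i$ in $\mathcal G'$, treating each bidirected edge as a latent fork. The remaining observed vertices form $\mathbf A_i(\mathbf Z)$, and those with $t>i$ are exactly $\mathbf F_i$. The remaining edges are those of $\Gamma_i(\mathbf Z)$, together with the directed edges inside $\mathbf F_i$. The latter connect every vertex of $\mathbf F_i$ to $\mathbf Y^{\ge i}\subseteq\mathbf F_i$. Thus separation holds exactly when $\Gamma_i(\mathbf Z)$ has no path from $X_i$ to $\mathbf F_i$.

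**Step 3: statement 2 implies statement 1.** This is the argument of Pearl and Robins (1995). Later treatments have no incoming edges in $\mathcal G_i$, so conditioning on them opens no path. Rule 2 of do-calculus therefore gives the first equality in
$$\begin{aligned}P(\mathbf y^{\ge i}\mid\mathrm{do}(\mathbf x^{\ge i}),\mathbf w_i)&=P(\mathbf y^{\ge i}\mid\mathrm{do}(\mathbf x^{\ge i+1}),\mathbf w_i,x_i)\\&=\sum_{\mathbf z_{i+1}}P(\mathbf z_{i+1},\mathbf y_i\mid\mathbf w_i,x_i)\,P(\mathbf y^{\ge i+1}\mid\mathrm{do}(\mathbf x^{\ge i+1}),\mathbf w_{i+1}).\end{aligned}$$
The second holds because $\mathbf W_{i+1}$ contains no descendant of $\mathbf X^{\ge i+1}$. Start from $P(\mathbf y\mid\mathrm{do}(\mathbf x))=\sum_{\mathbf z_1}P(\mathbf w_1)P(\mathbf y^{\ge1}\mid\mathrm{do}(\mathbf x),\mathbf w_1)$ and iterate to obtain Eq. (1).

**Step 4: a counter-model.** We use a variant of the path models familiar from completeness proofs (Geiger et al., 1990; Shpitser et al., 2010). Suppose statement 2 fails at $i$. By Step 1, $\mathcal G'$ has a path $\pi$ from $X_i$ to some $Y^*\in\mathbf Y^{\ge i}$ that is open given $\mathbf W_i$.

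Replace the bidirected edges of $\pi$ by latent forks. Its $k\ge0$ colliders divide it into $k+1$ collider-free segments. Each segment has a unique source, from which all its edges point away. Give these sources independent Bernoulli$(p)$ bits $U_0,\dots,U_k$, in order from $X_i$ to $Y^*$.

Each observed variable is a pair of bits, called its *signal* and its *alarm*.

- The endpoints and non-colliders of $\pi$ copy the bit of their segment along its edges and use it as their signal. All other signals are zero.
- A vertex in $\mathrm{An}(\mathbf W_i)$ raises its alarm if a parent in $\mathcal G'$ does, or if it is a collider of $\pi$ whose two neighbors on $\pi$ carry different signals. All other alarms are zero.

Write $0$ for $(0,0)$ and $1$ for $(1,0)$. Neither $X_i$ nor $Y^*$ is in $\mathrm{An}(\mathbf W_i)$, so $X_i=U_0$ and $Y^*=U_k$. Members of $\mathbf W_i$ have zero signal, and every collider has a directed path to $\mathbf W_i$. Hence
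$$\{\mathbf W_i=\mathbf 0\}=\{U_0=\cdots=U_k\}.$$
It follows that $P(\mathbf W_i=\mathbf 0)\ge(1-p)^{k+1}$. The event $\{\mathbf W_i=\mathbf 0,X_i=1\}$ has probability $p^{k+1}>0$, and on it $Y^*=1$. No mechanism reads a treatment, so $P(Y^*=1\mid\mathrm{do}(\mathbf x))=p$.

To obtain positivity, let each observed mechanism independently output a uniform value with probability $\eta>0$. All the probabilities above, including the conditional one, are continuous at $\eta=0$. The treatments $\mathbf X^{\ge i+1}$ read nothing and are read by nothing, so they are jointly independent of the other variables.

Evaluate the right side of Eq. (1) at $x_i=1$ and $x_j=0$ for $j\neq i$. Sum over all $\mathbf y$ with $y^*=1$, and retain only the terms with $\mathbf w_i=\mathbf 0$. The factors with $j<i$ multiply to
$$\frac{P(\mathbf w_i)}{\prod_{j=1}^{i-1}P(x_j\mid\mathbf w_j)}\ \ge\ P(\mathbf W_i=\mathbf 0).$$
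In the remaining factors, later treatments can be removed from the conditioning sets. By the chain rule, their product sums to $P(Y^*=1\mid\mathbf W_i=\mathbf 0,X_i=1)$.

As $\eta\to0$, the probability that the formula assigns to $Y^*=1$ therefore has lower limit at least $(1-p)^{k+1}$, while the causal probability tends to $p$. Letting $p\to0$ proves invalidity and the total variation claim. ∎

### A.2 Proof of Proposition 2

Every schedule satisfies $\Delta_i\subseteq\Gamma_i(\mathbf Z)$. By stage $i$, the ancestral schedule has introduced exactly the covariates of $\mathbf A_i$ with $t\le i$. So $\mathbf A_i(\mathbf Z^{\mathrm{an}})=\mathbf A_i$, this set contains no idle vertex, and $\Gamma_i(\mathbf Z^{\mathrm{an}})=\Delta_i$. Proposition 1 gives both equivalences.

For the running time, compute $a$ by searching backwards in $\mathcal G'$ from $\mathbf Y\cup\{X_1\}$, then from $X_2$, and so on, never revisiting a vertex. Discard the vertices with $a=\infty$. Give each remaining bidirected edge $U\leftrightarrow V$ the weight $\max\{a(U),a(V)\}$. The edges of $\Delta_i$ are those of weight at most $i$.

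A minimum spanning forest for integer weights can be found in linear time on a word RAM (Fredman and Willard, 1994). Its edges of weight at most $i$ give the same components on $\mathbf A_i$ as $\Delta_i$. Bucket-sort the forest edges and insert them in increasing weight, storing the maximum of $t$ in each component. After weight $i$ is processed, stage $i$ fails exactly when the component of $X_i$ has maximum greater than $i$. Union and find operations along a forest known in advance take linear total time (Gabow and Tarjan, 1985). ∎

### A.3 Proof of Proposition 3

Add $X_2\leftrightarrow M$. Add $B_j\leftrightarrow Y$ for $B_j\in\mathbf S$, and $X_1\leftrightarrow B_j\leftrightarrow M$ for $B_j\notin\mathbf S$. Then $\mathbf F_1=\{M,Y\}$ and $\mathbf F_2=\{Y\}$.

Including some $B_j\notin\mathbf S$ fails stage 1 through $X_1\leftrightarrow B_j\leftrightarrow M$. Omitting some $B_j\in\mathbf S$ fails stage 2 through $X_2\leftarrow B_j\leftrightarrow Y$. Omitting $M$ fails stage 2 through $X_2\leftrightarrow M\to Y$.

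This leaves $(\mathbf S,\{M\})$. For this schedule, $X_1$ is isolated in $\Gamma_1$, and the component of $Y$ in $\Gamma_2$ is $\{Y\}\cup\mathbf S$. Hence it is valid. ∎

### A.4 Proof of Theorem 2

Both candidates have delay at most $m-2$, which gives the "if" direction. If $\mathbf Z^{\mathrm{an}}$ is invalid, so is every schedule. Assume therefore that it is valid. By Proposition 2, $\mathbf D_1\cap\mathbf D_2=\emptyset$.

**Step 1: both candidates pass all stages other than $m-1$.** For $i\le m-2$, we have $\Gamma_i(\mathbf Z[\mathbf S_b])=\Delta_i$.

At stage $m$, the vertex set is $\mathbf A_m$ and its idle vertices are $\mathbf Q\setminus\mathbf S_b$. The stage graph is therefore $\Delta_m$ with the edges out of these vertices added. No added edge has an endpoint in $\mathbf D_b$, since its tail would then satisfy Eq. (2) with $\ell\le1$. So no edge leaves $\mathbf D_b$. The set $\mathbf D_1$ contains $X_m$ and avoids $\mathbf F_m$, while $\mathbf D_2$ contains $\mathbf F_m$ and avoids $X_m$. In both cases stage $m$ is passed.

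**Step 2: the graph at stage $m-1$.** Let $U$ be a parent in $\mathcal G'$ of a vertex in $\mathbf S_b$. Then $t(U)=1$ and $a(U)\le m$. If $U\notin\mathbf A_{m-1}$, it is neither an outcome nor a treatment, so $U\in\mathbf Q$. Prepending $U$ to the path (2) shows that $U\in\mathbf S_b$.

Thus $\mathbf A_{m-1}(\mathbf Z[\mathbf S_b])=\mathbf A_{m-1}\cup\mathbf S_b$. This set has no idle vertex at stage $m-1$. Consequently, $\Gamma_{m-1}(\mathbf Z[\mathbf S_b])$ is the subgraph of $\Delta_m$ induced on $\mathbf A_{m-1}\cup\mathbf S_b$.

**Step 3: choosing the candidate.** Let $\mathbf Z$ be any valid schedule of delay at most $m-2$, and let $\mathbf T$ be the component of $X_{m-1}$ in $\Gamma_m(\mathbf Z)$. If $\mathbf T$ met both $\mathbf D_1$ and $\mathbf D_2$, then $\Delta_m\subseteq\Gamma_m(\mathbf Z)$ would give a path from $X_m$ to $\mathbf F_m$. So we can fix $b$ with $\mathbf T\cap\mathbf D_b=\emptyset$. We claim that
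$$\mathbf S_b\cap\mathbf T\subseteq\mathbf A_{m-1}(\mathbf Z).\tag{5}$$

Suppose that $V\in\mathbf S_b\cap\mathbf T$ lies outside $\mathbf A_{m-1}(\mathbf Z)$, and take its path (2). None of $V_0,\dots,V_{\ell-1}$ belongs to $\mathbf Z^{(m-1)}$, since $V$ is an ancestor of each. None belongs to $\mathbf Z_m$, since its delay would be $m-1$. All are therefore idle at stage $m$. The path has its vertices in $\mathbf A_m$, so it lies in $\Gamma_m(\mathbf Z)$. This gives $V_\ell\in\mathbf T\cap\mathbf D_b$, a contradiction that proves (5).

Now suppose that $\Gamma_{m-1}(\mathbf Z[\mathbf S_b])$ has a path from $X_{m-1}$ to $\mathbf F_{m-1}$. By Step 2 it is a path of $\Delta_m$, so it stays in $\mathbf T$. By Step 2 and (5), all its vertices belong to $\mathbf A_{m-1}(\mathbf Z)$. Its edges are bidirected, so it is also a path of $\Gamma_{m-1}(\mathbf Z)$. This contradicts the validity of $\mathbf Z$. Hence $\mathbf Z[\mathbf S_b]$ passes every stage. ∎

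### A.5 Proof of Theorem 3

In $\mathcal G_\varphi$, the earliest calendar has
$$t(O_{c,j})=t(L_\lambda)=1,\qquad t(M)=m-1,\qquad t(K_\lambda)=m,\qquad t(Y)=m+1.$$
Also $\mathrm{An}(Y)=\{M,Y\}$ and $\mathbf A_m=\mathbf V$. Thus $\mathbf F_i=\{M,Y\}$ for $i\le m-2$, and $\mathbf F_{m-1}=\mathbf F_m=\{Y\}$.

**Lemma A.1.** *If $\varphi$ is satisfiable, then $\mathcal G_\varphi$ has a valid on-time schedule.*

*Proof.* Fix a satisfying assignment. Let $\mathbf Z_1$ consist of the $L_\lambda$ with $\lambda$ true and the $O_{c,j}$ whose literal is false. Let $\mathbf Z_{m-1}=\{M\}$, let $\mathbf Z_m$ consist of all $K_\lambda$, and leave any other stages empty.

For $i\le m-1$, we have $\mathbf A_i(\mathbf Z)=\{M,Y\}\cup\mathbf X^{(i)}\cup\mathbf Z_1$. This set has no idle vertex, and it misses an interior vertex of every path (3) and (4). So the component of $X_{m-2}$ at stage $m-2$ consists of initial segments of the paths (3) that stop before $M$. The component of $X_{m-1}$ at stage $m-1$ consists of initial segments of the paths (4) that stop before $Y$. Earlier treatments are isolated. These stages are all passed.

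At stage $m$, the idle vertices are the $O_{c,j}$ with a true literal and the $L_\lambda$ with $\lambda$ false. Consider
$$\mathbf R=\{X_{m-2},X_m,M\}\cup\{O_{c,j}:\text{all }c,j\}\cup\{K_\lambda:\lambda\text{ true}\}.$$
No bidirected edge leaves $\mathbf R$. An edge out of an idle $O$-vertex has both ends in $\mathbf R$, and an edge out of an idle $L$-vertex has both ends outside it. Since $X_m\in\mathbf R$ and $Y\notin\mathbf R$, stage $m$ is passed. ∎

**Lemma A.2.** *Suppose that each variable of $\varphi$ occurs in at most $s\ge1$ clauses. Let $\mathbf Z$ be a valid schedule for $\mathcal G_\varphi$, and let $\Lambda$ be the set of baseline covariates in $\mathbf Z_{m-1}\cup\mathbf Z_m$. Then some assignment violates at most $s|\Lambda|$ clauses.*

*Proof.* Since stage $m-1$ is passed, each path (4) has a vertex $L_\lambda\notin\mathbf Z^{(m-1)}$. Choose one such literal for each variable and make it false. This defines an assignment.

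Let $c$ be a violated clause. Since stage $m-2$ is passed, its path (3) has a vertex $O_{c,j}\notin\mathbf Z^{(m-2)}$. The corresponding literal $\lambda$ is false, so $L_\lambda\notin\mathbf Z^{(m-1)}$. If neither vertex were in $\Lambda$, both would be idle at stage $m$. Then $\Gamma_m(\mathbf Z)$ would contain the path
$$X_m\leftrightarrow M\leftrightarrow\cdots\leftrightarrow O_{c,j}\to K_\lambda\leftarrow L_\lambda\leftrightarrow\cdots\leftrightarrow Y,$$
contrary to validity. Charge $c$ to one of the two vertices that lies in $\Lambda$. An $O$-vertex is charged at most once, and an $L$-vertex at most $s$ times. ∎

We now use Feige (1998, Prop. 2.1.2). It concerns formulas with three literals per clause in which every variable occurs in exactly five clauses. For some constant $\delta>0$, it is NP-hard to distinguish the satisfiable ones from those in which every assignment violates at least a $\delta$ fraction of the clauses.

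Such a formula with $q$ clauses has $3q/5$ variables, so $|\mathbf C|=1+3q+12q/5\le7q$. In the first case, Lemma A.1 gives a valid on-time schedule. In the second, Lemma A.2 gives $|\Lambda|\ge\delta q/5\ge(\delta/35)|\mathbf C|$ for every valid schedule. Each member of $\Lambda$ has delay at least $m-2$, so we may take $\gamma=\delta/35$. ∎

### A.6 Proofs of Theorem 1 and Corollary 1

Algorithm 1 is correct by Proposition 2 and Theorem 2. Its first step takes linear time by Proposition 2. Each $\mathbf D_b$ is found by one search in $\Delta_m$, and each $\mathbf S_b$ by one backward search from $\mathbf D_b$ through $\mathbf Q$. Building and searching one stage graph also takes linear time. This proves part 1.

By Proposition 1, a schedule can be verified in polynomial time, so $\mathrm{DELAY}(m,d)$ is in NP. For $0\le d\le m-3$, the two cases of Theorem 3 are positive and negative instances, respectively. This proves part 2.

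Obstructions of the kind described in Corollary 1 would place an NP-complete problem in coNP. For the second claim, apply Lemmas A.1 and A.2 to an arbitrary 3-CNF formula. A schedule of delay at most $m-3$ has $\Lambda=\emptyset$, so $\mathcal G_\varphi$ is a positive instance exactly when $\varphi$ is satisfiable. For $n$ variables and $q$ clauses, the graph has size $O(n+q)$. Under the exponential time hypothesis, 3-SAT has no $2^{o(n+q)}$-time algorithm (Impagliazzo et al., 2001). ∎

### A.7 Proof of Theorem 4

Let $n_0$ be the number of vertices of $\mathcal G_\varphi$, and let $N=\lceil(4n_0)^{1/\epsilon}\rceil$. Delete the first edge of every path (3) and (4). For $r=1,\dots,N$, add baseline covariates $I_r$ and $J_r$ with the edges
$$X_{m-2}\leftarrow I_r\leftrightarrow O_{c,1}\quad\text{for all }c,\qquad X_{m-1}\leftarrow J_r\leftrightarrow L_u\quad\text{for all }u.$$
The new graph has polynomial size and $|\mathbf V|=n_0+2N\le3N$.

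*The full history is valid.* It has no idle vertices, so its stage graphs contain only bidirected edges. The treatments $X_1,\dots,X_{m-1}$ now have no such edges. The component of $X_m$ consists of $X_m$, $M$, and the $O$- and $I$-vertices, and it does not contain $Y$.

*If $\varphi$ is satisfiable, the optimum is at most $n_0$.* Use the schedule of Lemma A.1, omitting all new vertices. The vertex $I_r$ appears in the stage graphs from stage $m-2$ onwards. There it only connects $X_{m-2}$ to those $O_{c,1}$ that are present, as the deleted edges did. The same holds for $J_r$, $X_{m-1}$ and the $L_u$ from stage $m-1$ onwards. Connectivity among the original vertices is unchanged at every stage, so the schedule remains valid.

*If $\varphi$ is unsatisfiable, the optimum is at least $N$.* A valid on-time schedule with fewer than $N$ covariates omits some $I_r$ and some $J_{r'}$. These idle vertices restore the deleted connections at stages $m-2$ and $m-1$. The proof of Lemma A.2 then applies, and no $O$- or $L$-vertex is delayed. It yields a satisfying assignment, a contradiction.

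The ratio between the two cases is at least $N/n_0\ge4N^{1-\epsilon}>|\mathbf V|^{1-\epsilon}$. An approximation within $|\mathbf V|^{1-\epsilon}$ would therefore decide 3-SAT. ∎
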